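# Online Stochastic Gradient Descent Learns Linear Dynamical Systems with a Near-Optimal Storage–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much storage is needed to identify a stable, partially observed linear system in one pass over a single noisy trajectory. Let $L$ be the inverse stability gap, $\sigma^2$ the noise variance, $\varepsilon$ the target squared error of the impulse response, and $\nu=\sigma^2/\varepsilon$. The online stochastic gradient descent (SGD) method of Reyhanian and Haupt stores at least of order $L$ numbers, and its guarantee requires at least of order $L^2\nu$ samples. We run SGD on recursive filters whose poles are selected from the stream. For fixed dimensions and up to logarithmic factors, $S$ bits of storage and
$$L+\nu+\nu\min\{L,\nu\}/S$$
samples suffice. The error contracts geometrically across epochs, with no truncation floor and no conditioning assumption, even when the storage is polylogarithmic. We prove that every algorithm needs both terms involving $\nu$. For identifiable systems in Brunovsky form, we also recover the true weight matrices, and limited storage then costs only a burn-in period.

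## 1 Introduction

We observe one trajectory $\{\mathbf u_t,\mathbf y_t\}_{t\ge0}$ of the system
$$\mathbf h_{t+1}=\mathbf A\mathbf h_t+\mathbf B\mathbf u_t,\qquad \mathbf y_t=\mathbf C\mathbf h_t+\mathbf D\mathbf u_t+\boldsymbol\zeta_t. \tag{1}$$
The state $\mathbf h_t$ is hidden, $\boldsymbol\zeta_t$ is measurement noise, and the weight matrices are unknown. An online learner sees each sample once and keeps only a summary of the past.

Reyhanian and Haupt [1] proposed to apply SGD to the first $T$ Markov parameters and to recover the weights from a linear system. Their main theorem gives linear convergence to a neighborhood of the true weights. The neighborhood is small only if $T$ exceeds $L\approx1/(1-\rho(\mathbf A))$. A lightly damped oscillator thus requires a very long summary, although a few numbers describe it. We remove this requirement and determine what doing so costs in samples.

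### 1.1 Relevant Work

**Linear Dynamical Systems.** The bounds in [1, Theorems 3 and 4] contain a truncation term of order $\rho(\mathbf A)^{2T}$ and a noise term of order $T^2\sigma^2/t$. They also contain a term proportional to the step size that persists when $\sigma=0$. Table 1 shows the cost of making all three small.

Oymak and Ozay [2] analyze least squares on the Markov parameters. The closest statistical result is that of Lee [3], whose multi-scale Hankel SVD attains the optimal $\mathcal H_2$ rate up to logarithms. It starts from a regression on at least $L$ past inputs. Our use of dyadic time scales follows that work.

Prefiltered least squares [4], moment methods [5] and classical recursive estimators [6] can use short windows. Their accuracy then depends on conditioning, such as that of a short Hankel matrix, which can deteriorate polynomially in $L$. The gradient method of [7] needs multiple trajectories and a restriction on the characteristic polynomial. The streaming method of [8] observes the state. Ran-Milo, Assos and Hazan [9] obtain predictors with few learnable parameters for noiseless systems, together with a lower bound for predictors built from fixed filters. We are not aware of an earlier tradeoff between stored bits and trajectory length for (1).

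**Table 1.** Cost of squared impulse-response error $\varepsilon$, with $\nu=\sigma^2/\varepsilon$. Dimensions and system norms are fixed, and logarithms are omitted.

| Paper | Storage | Trajectory length |
|---|---|---|
| Reyhanian and Haupt [1] | $L$ | $L^2\nu+1/\varepsilon$ or more |
| Oymak and Ozay [2] | at least $L$ | $L+L\nu$ |
| Lee [3] | at least $L$ | $L+\nu$ |
| This paper, upper bound | any $S$ | $L+\nu+\nu\min\{L,\nu\}/S$ |
| This paper, lower bound | $S$ | $\nu+\nu\min\{L,\nu\}/S$ |

**Orthonormal Rational Filters.** Takenaka–Malmquist bases, including those formed by repeating an all-pass filter, are standard in identification [10]. Li, Lu, Mo and Chen [11] study worst-case choices of their poles. Greedy pole selection is the principle of adaptive Fourier decomposition [12], which was applied to frequency-domain identification in [13]. We use this principle. What we add is a uniform geometric rate for rational targets and a way to carry out the selection on a noisy stream.

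**Learning with Limited Storage.** Our lower bound reduces to a Gaussian version of Shamir's hide-and-seek problem and adapts his information argument [14]; see also [15]. Our coarse-to-fine search is modeled on tree searches for large Fourier coefficients [16].

### 1.2 Summary of Contributions

Let $d=pmn$ be the number of entries of $\mathbf C$. Theorem 1 gives an online method for every storage budget $S\ge d$. At $S=d$, its storage and work per sample depend on $L$ only through logarithms, and its sample bound still improves the dependence on $L$ and $\varepsilon$ in [1]. At $S=dL$, it attains the rate of [3] using first-order updates. Unlike the analysis in [1], it allows a non-diagonalizable $\mathbf A$.

Theorem 2 recovers the weights with squared error of order $\sigma^2d/t$, up to logarithms and an explicit condition number. Theorem 3 and Proposition 1 show that, for fixed dimensions, the noise-dependent part of the tradeoff is optimal up to logarithms.

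## 2 Problem Setup

**Notation.** Vectors and matrices carry the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ is the spectral norm. Integrals are over the unit circle with normalized arc length. For $F(z)=\sum_{j\ge0}F_jz^j$ in the Hardy space $H^2$, let
$$\|F\|^2=\sum_j\|F_j\|^2,\qquad \|F\|_\infty=\sup_{|\omega|=1}\|F(\omega)\|.$$
For scalar $\psi$, let $\langle F,\psi\rangle=\sum_jF_j\bar\psi_j$. The adjoint of multiplication by $\Theta$ is $\mathsf T_\Theta$, so $\mathsf T_zF=\sum_jF_{j+1}z^j$. The symbol $\lesssim$ hides an absolute constant.

**Setup.** The inputs $\mathbf u_t\sim\mathcal N(0,\mathbf I_m)$ and noises $\boldsymbol\zeta_t\sim\mathcal N(0,\boldsymbol\Sigma)$ are all independent, with $\boldsymbol\Sigma\preceq\sigma^2\mathbf I_p$. A known nonsingular input covariance reduces to this case by rescaling. As in [1], the system is in Brunovsky form:

- $\mathbf A=\mathbf A_0\otimes\mathbf I_m$, where $\mathbf A_0$ is the companion matrix with last row $(-a_n,\dots,-a_1)$;
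- $\mathbf B=\mathbf e_n\otimes\mathbf I_m$;
- $\mathbf C=[\mathbf C_1\ \cdots\ \mathbf C_n]$, with $p\times m$ blocks.

With $z$ denoting a delay, the transfer function is
$$G(z)=\mathbf D+\sum_{j\ge1}\mathbf C\mathbf A^{j-1}\mathbf Bz^j=\mathbf D+\frac{\sum_{j=1}^n\mathbf C_{n+1-j}z^j}{q(z)},\qquad q(z)=1+\sum_{j=1}^na_jz^j. \tag{2}$$
Define
$$\kappa=\min_{\|\alpha\|=1}\Big\|\sum_{i=1}^n\alpha_i\mathsf T_z^iG\Big\|^2.$$
The weights are determined by $G$ exactly when $\kappa>0$. The learner knows $n$, $\sigma$, an integer $L\ge2$, and numbers $R>0$ and $\kappa_0\ge0$ such that
$$\rho(\mathbf A)\le1-\frac1L,\qquad \|G\|\le R,\qquad \sum_{j\ge0}\|\mathbf C\mathbf A^j\mathbf h_0\|^2\le R^2,\qquad \kappa\ge\kappa_0. \tag{3}$$
The choice $\kappa_0=0$ is always allowed.

**Filter banks.** For $|\lambda|<1$, put
$$k_\lambda(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},\qquad b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z}.$$
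On the circle, $|b_\lambda|=1$, and $P_\lambda=|k_\lambda|^2$ is the Poisson kernel. For a finite list $\mathcal P=(\lambda_i)$, whose entries we call poles, define
$$\Theta_{\mathcal P}=\prod_ib_{\lambda_i},\qquad \varphi_i=k_{\lambda_i}\prod_{j<i}b_{\lambda_j},\qquad \Gamma(\mathcal P)=\max_{|\omega|=1}\sum_iP_{\lambda_i}(\omega).$$
It is classical [10] that the $\varphi_i$ form an orthonormal basis of
$$\mathcal K(\mathcal P)=H^2\ominus\Theta_{\mathcal P}H^2=\Big\{\pi(z)\big/\textstyle\prod_i(1-\bar\lambda_iz):\ \deg\pi<|\mathcal P|\Big\}.$$
A matrix function belongs to $\mathcal K(\mathcal P)$ if its entries do. The filters are computed by a cascade with one section per pole:
$$\begin{bmatrix}\mathbf x_t\\ \mathbf v_t^{\rm out}\end{bmatrix}=\begin{bmatrix}\bar\lambda&\sqrt{1-|\lambda|^2}\\ \sqrt{1-|\lambda|^2}&-\lambda\end{bmatrix}\begin{bmatrix}\mathbf x_{t-1}\\ \mathbf v_t^{\rm in}\end{bmatrix}. \tag{4}$$
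This map is unitary, and it gives $\mathbf x=k_\lambda*\mathbf v^{\rm in}$ and $\mathbf v^{\rm out}=b_\lambda*\mathbf v^{\rm in}$.

Let $\mathcal Q$ list $0$ and the $n$ eigenvalues of $\mathbf A_0$. Then $G\in\mathcal K(\mathcal Q)$ and $\Gamma(\mathcal Q)\le3nL$. The following lemma controls all transients. Proofs are in the appendices.

**Lemma 1.** *If $F\in\mathcal K(\mathcal P)$ and $\Gamma(\mathcal P)\le\Gamma$, then $\|F\|_\infty^2\le\Gamma\|F\|^2$ and*
$$\sum_{j\ge N}\|F_j\|^2\le600\,\Gamma e^{-N/(2\Gamma)}\|F\|^2.$$

## 3 Regression on Adaptive Filters and Convergence Analysis

### 3.1 Selection of Poles

Given a list $\mathcal P$, write $\Theta=\Theta_{\mathcal P}$ and let $\Pi$ be the orthogonal projection onto $\mathcal K(\mathcal P)$. Then
$$G=\Pi G+\Theta F,\qquad F=\mathsf T_\Theta G. \tag{5}$$
The remainder $F$ lies in $\mathcal K(\mathcal Q)$, because $\langle F,\Theta_{\mathcal Q}h\rangle=\langle G,\Theta_{\mathcal Q}\Theta h\rangle=0$ for every $h\in H^2$. Thus its order does not grow as poles are added.

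For a sufficiently large absolute constant $c_0$, set
$$\ell=\lceil c_0\log(2nL)\rceil,\qquad K=8n\ell,\qquad \gamma=2^{-13}\ell^{-2}.$$
Let $M_*$ be the least power of two that is at least $nL\ell^2$. The *scales* are $M=1,2,4,\dots,M_*$, and there are at most $\ell$ of them. The grid at scale $M$ is
$$\mathcal G_M=\{r_Me^{2\pi\mathrm ij/M}:0\le j<M\},\qquad r_M=e^{-\ell/M}.$$
The *children* of point $j$ of $\mathcal G_M$ are points $2j$ and $2j+1$ of $\mathcal G_{2M}$.

**Lemma 2.** *For every $F\in\mathcal K(\mathcal Q)$, there are a scale $M$ and a set $\mathcal T\subseteq\mathcal G_M$ with $|\mathcal T|\le K$ such that*
$$\frac1M\sum_{\lambda\in\mathcal T}\|F(\lambda)\|^2\ge64\gamma\|F\|^2.$$

A few grid points therefore capture an inverse-polylogarithmic share of the remainder, however the true poles are clustered.

### 3.2 Online SGD

Fix $0<\varepsilon\le R^2$, $0<\delta\le1/2$ and a budget $d\le S\le dL$. For an absolute constant $c_1$ chosen sufficiently large after $c_0$, let
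$$\Lambda=\Big\lceil c_1\log\frac{2dL(R^2+\sigma^2)}{\varepsilon\delta}\Big\rceil.$$
The notation $\widetilde O$ hides fixed powers of $\Lambda$. Let $s$ be the least power of two that is at least $\Lambda^4S/(pm)$. Put $\beta_k=(1-\gamma)^kR^2$, let $k_*$ be the first index with $\beta_{k_*}\le\varepsilon/2$, and set
$$N_k=\Big\lceil\Lambda^{12}\Big(mnL+\frac{d\sigma^2}{\beta_k}\Big)\Big\rceil,\qquad N_k'=\Big\lceil\Lambda^{12}\Big(n^2L+\frac{pn^2\sigma^4}{s\beta_k^2}\Big)\Big\rceil.$$

The learner holds a list $\mathcal P$ and the coefficients of an estimate $\hat G\in\mathcal K(\mathcal P)$. It divides the stream into *windows* of $2N$ samples, indexed by $0\le\tau<2N$. Its own filters start each window at zero, while the system (1) is never reset. Within a window it computes the residual $\mathbf r_\tau=\mathbf y_\tau-(\hat G*\mathbf u)_\tau$. Epoch $k$ uses two kinds of window.

*SGD windows* have $N=N_k$. For each of several unit-norm scalar filters $\psi$, called probes, compute $\mathbf x=\psi*\mathbf u$ and update
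$$W\leftarrow W-\frac{1}{\tau-N+1}\,(W-\mathbf r_\tau\mathbf x_\tau^*),\qquad N\le\tau<2N. \tag{6}$$
Call the result $W(\psi)$. In steady state $\mathbf x_\tau$ has identity covariance. Hence (6) is a stochastic gradient step for $\frac12\mathbb E\|\mathbf r_\tau-W\mathbf x_\tau\|^2$ in which this known covariance replaces its sample value.

*Energy windows* have $N=N_k'$. For several $\lambda\in\mathcal G_M$, where $M\ge s$, accumulate
$$\hat V(\lambda)=\frac1{MN}\sum_{\tau=N}^{2N-1}\|(k_\lambda*\mathbf r)_\tau\|^2.$$

**Algorithm 1: Pole search in epoch $k$.** For $M=1,2,4,\dots,M_*$:

1. If $M\le s$ or $\sigma^2/\beta_k\ge L$, take the candidates $\mathcal C_M=\mathcal G_M$. Otherwise, run an energy window on $\mathcal C_{M/2}$ and let $\mathcal C_M$ be the children of the $s/2$ points with largest $\hat V$.
2. Run SGD windows on the probes $\Theta_{\mathcal P}k_\lambda$, $\lambda\in\mathcal C_M$, in batches of $\min\{s,M\}$. Put $\hat c_\lambda=W(\Theta_{\mathcal P}k_\lambda)/\sqrt{M(1-r_M^2)}$.
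3. As the batches finish, retain only the $K$ candidates with largest $\|\hat c_\lambda\|$, or all of them if there are fewer.

Return the retained set from the scale where its sum of $\|\hat c_\lambda\|^2$ is largest.

**Algorithm 2: Online SGD with adaptive poles.** Start with an empty list $\mathcal P$ and $\hat G_0=0$. For $k=0,\dots,k_*-1$:

1. If $\beta_k>\kappa_0/(4n)$, append the output of Algorithm 1 to $\mathcal P$. In the first epoch where this condition fails, replace $\mathcal P$ by $\Lambda$ copies of itself followed by $0$. Afterwards, leave $\mathcal P$ unchanged.
2. Run one SGD window on the basis $(\varphi_i)$ of $\mathcal K(\mathcal P)$, and set $\hat G_{k+1}=\hat G_k+\sum_iW(\varphi_i)\varphi_i$.

A large remainder is visible in the spectrum of the residual, so the search can follow it down the tree. A small remainder is found by scanning the grids in batches.

**Lemma 3.** *With probability at least $1-\delta/2$, the following hold in every epoch in which $E=G-\hat G_k$ satisfies $\|E\|^2\le2\beta_k$.*

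*(a) Let $\Psi$ be the basis in step 2 of Algorithm 2, or any set of at most $K$ probes tested at one scale. Then*
$$\sum_{\psi\in\Psi}\|W(\psi)-\langle E,\psi\rangle\|^2\le\gamma\beta_k/2.$$

*(b) Put $V(\lambda)=M^{-1}\int\|E(\omega)\|^2P_\lambda(\omega)$ and $\theta=\gamma\beta_k/(18K)$. Each energy window has an offset $v$, independent of $\lambda$, such that all its outputs satisfy*
$$|\hat V(\lambda)-v-V(\lambda)|\le(V(\lambda)+\theta)/4.$$

**Theorem 1.** *Assume (3), and let $\nu=\sigma^2/\varepsilon$ and $\nu_0=\sigma^2/\max\{\varepsilon,\kappa_0/n\}$. Algorithm 2 can be implemented with $\widetilde O(S)$ bits of storage and $\widetilde O(S)$ operations per sample. It reads*
$$t=\widetilde O\Big((m+n)nL+d\nu+\frac{d^2\,\nu_0\min\{L,\nu_0\}}{S}\Big) \tag{7}$$
*samples, and with probability at least $1-\delta$,*
$$\|\hat G_k-G\|^2\le2(1-\gamma)^kR^2\qquad\text{for all }k\le k_*.$$
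*In particular, $\|\hat G_{k_*}-G\|^2\le\varepsilon$. If $S=dL$, then $t=\widetilde O(mnL+d\nu)$.*

The error includes every Markov parameter. Window lengths depend on $\varepsilon$ through $\Lambda$, so for $\sigma=0$ the number of samples is polylogarithmic in $1/\varepsilon$. If $\kappa_0>0$, the storage-dependent term stops growing, apart from logarithms, once $\varepsilon\le\kappa_0/n$.

## 4 Recovery of Weight Matrices from the Transfer Function

Let $\tilde G$ be $\hat G_{k_*}$ with its Taylor coefficients replaced by their real parts. Since $qG$ is a polynomial of degree at most $n$, we set
$$\hat{\mathbf a}=\arg\min_{\alpha\in\mathbb R^n}\Big\|\mathsf T_z^{n+1}\tilde G+\sum_{i=1}^n\alpha_i\mathsf T_z^{n+1-i}\tilde G\Big\|,\qquad \hat{\mathbf D}=\tilde G(0). \tag{8}$$
With $\hat q=1+\sum_i\hat a_iz^i$, let $\hat{\mathbf C}_{n+1-j}$ be the coefficient of $z^j$ in $\hat q(\tilde G-\hat{\mathbf D})$. The normal equations of (8) are an $n\times n$ linear system whose entries are inner products of rational functions of order $\widetilde O(n)$. They are solved once, after the stream ends. Write $\boldsymbol\varrho=(\mathbf a,\mathbf C,\mathbf D)$.

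**Theorem 2.** *Suppose $\varepsilon\le\kappa/(4n)$. After the number of samples in (7), with probability at least $1-\delta$,*
$$\|\hat{\mathbf a}-\mathbf a\|^2\le\frac{4\|q\|_\infty^2}{\kappa}\,\varepsilon,\qquad \|\hat{\boldsymbol\varrho}-\boldsymbol\varrho\|^2\le\Xi\,\varepsilon,\qquad \Xi=\frac{35\|q\|_\infty^2(1+nR^2)}{\kappa}.$$
*If a bound $\|\boldsymbol\varrho\|\le R_1$ is known and $\delta\le\varepsilon/R_1^2$, then projecting onto that ball gives $\mathbb E\|\hat{\boldsymbol\varrho}-\boldsymbol\varrho\|^2\le(\Xi+4)\varepsilon$.*

Here $\kappa$ plays the role of the squared smallest singular value in [1, Theorem 4]. For $\kappa_0,\sigma>0$, the term $d\nu$ eventually dominates (7). The squared weight error is then $\widetilde O(\Xi\sigma^2d/t)$ with only $\widetilde O(d)$ bits of storage. No truncation length enters this bound.

## 5 Lower Bounds

An *$S$-bit algorithm* carries a state in $\{0,1\}^S$ from one sample to the next, and computes its answer from the final state. Its updates and answer may also depend arbitrarily on the time index, a random seed, and the entire input sequence. In this section $\mathbf h_0=0$ and $\boldsymbol\Sigma=\sigma^2\mathbf I$.

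**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $m=p=1$, $n=2$, $S\ge1$, $L\ge c'$ and $\bar\nu=\sigma^2/\mu\ge c'$. Consider the systems with*
$$\rho(\mathbf A)\le1-1/L,\qquad \kappa\ge\mu,\qquad \|G\|^2\le100\mu.$$
*If an $S$-bit algorithm reads $t$ samples and achieves $|\hat a_1-a_1|\le1/10$ with probability at least $2/3$ on each of them, then*
$$t\ge c\,\frac{\bar\nu\min\{L,\bar\nu\}}{S\log^4\bar\nu}.$$
*The same holds for the goal $\|\hat G-G\|^2\le c\mu$.*

Taking $\mu=\max\{\kappa_0,\varepsilon/c\}$ makes $\bar\nu$ comparable to $\nu_0$. So the last term of (7) is necessary, including its dependence on $\kappa_0$. The next bounds hold regardless of storage. The first is standard, and the mechanism behind the second is noted in [3].

**Proposition 1.** *Let $\kappa_0=0$ and $R^2\ge900\varepsilon$. An estimator that achieves $\|\hat G-G\|^2\le\varepsilon$ with probability at least $2/3$ on all systems satisfying (3) needs $t\gtrsim d\nu$. If $\nu\ge1$, it also needs $t\gtrsim L^{1-1/(2n)}$.*

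When $\kappa_0=0$, padding with zeros embeds the systems of Theorem 3 in all dimensions with $n\ge2$. Suppose that $\varepsilon$ is at most a small constant times $\min\{\sigma^2,R^2\}$. For fixed dimensions, both noise terms in (7) are then optimal up to logarithms. If $n\ge\log L$ and the dimensions are polylogarithmic in $L$, all three terms are.

## 6 Concluding Remarks and Future Directions

Selecting poles from the stream lets SGD identify a slowly decaying system without storing a long stretch of its impulse response. For fixed dimensions and up to logarithms, the unrestricted statistical rate is attainable exactly when the storage reaches $\min\{L,\sigma^2/\varepsilon\}$.

We have not shown that the factor $d^2$ in (7) is necessary. The logarithmic factors are large (the proof gives $\Lambda^{16}$), and we report no numerical tests. Sharpening these factors and allowing process noise remain open.

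## Appendix A. Bounding the Approximation Error

### A.1 Proof of Lemma 1

Cauchy–Schwarz gives $\|F(z)\|^2\le\|F\|^2\sum_i|\varphi_i(z)|^2$. On the circle the sum is at most $\Gamma$, which proves the first claim.

Each pole satisfies $\Gamma\ge1/(1-|\lambda|)\ge1$. Let $r=1+1/(2\Gamma)$ and $|\omega|=1$. Then $F$ is analytic on $|z|\le r$ and $|1-\bar\lambda r\omega|\ge|1-\bar\lambda\omega|/2$, so $|k_\lambda(r\omega)|^2\le4P_\lambda(\omega)$. The identity
$$|b_\lambda(z)|^2=1+(|z|^2-1)|k_\lambda(z)|^2 \tag{9}$$
bounds every partial product of the $|b_{\lambda_i}(r\omega)|^2$ by $\exp(4(r^2-1)\Gamma)\le e^5$. Hence
$$\sum_jr^{2j}\|F_j\|^2=\int\|F(r\omega)\|^2\le4e^5\Gamma\|F\|^2.$$
The second claim follows from $r^2\ge e^{1/(2\Gamma)}$ and $4e^5<600$. ∎

### A.2 Proof of Lemma 2

For $|a|\le r_M$, the Fourier series of the Poisson kernel gives
$$\sum_{\omega^M=1}P_a(\omega)=M\Big(1+2\operatorname{Re}\sum_{l\ge1}a^{lM}\Big)\le2M. \tag{10}$$
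By symmetry of the kernel, and because $\|H(\lambda)\|^2\le\int\|H(\omega)\|^2P_\lambda(\omega)$ for $H\in H^2$, we obtain
$$\sum_{\lambda\in\mathcal G_M}P_\lambda\le2M,\qquad \frac1M\sum_{\lambda\in\mathcal G_M}\|H(\lambda)\|^2\le2\|H\|^2. \tag{11}$$

Normalize $\|F\|=1$. If $\|F_0\|\ge1/2$, then $\|F(r_1)\|\ge1/2-2e^{-\ell}\ge1/4$, and $M=1$ works. Assume from now on that $\|F_0\|<1/2$.

*Choosing the scale.* Lemma 1 bounds the energy beyond lag $nL\ell$ by $1800nLe^{-\ell/6}\le1/4$. Thus the lags $1\le j\le nL\ell$ carry energy at least $1/2$. Each such lag has a scale with $\ell j/M\in(1/2,1]$, and $xe^{-2x}\ge e^{-2}$ on this interval. For some scale $M$, with $\alpha=\ell/M$ and $r=e^{-\alpha}$, it follows that
$$\sum_j\alpha j\,r^{2j}\|F_j\|^2\ge\frac1{2e^2\ell}.$$
Consider
$$I=\frac\alpha M\operatorname{Re}\sum_{\lambda\in\mathcal G_M}\operatorname{Tr}\big(\lambda F'(\lambda)F(\lambda)^*\big)=\operatorname{Re}\sum_{i\equiv j\ (\mathrm{mod}\ M)}\alpha i\,r^{i+j}\operatorname{Tr}(F_iF_j^*).$$
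Since $\alpha i\,r^{i+j}\le e^{-\alpha|i-j|/2}$, the terms with $i\ne j$ total at most $2\sum_{l\ge1}e^{-\ell l/2}\le4e^{-\ell/2}$ in absolute value. Therefore $I\ge1/(16\ell)$.

*Localizing the derivative.* The next estimate is of a kind familiar from the work of Cohn and Dyakonov on model spaces. Write $\Phi=\Theta_{\mathcal Q}$ and $w(\lambda)=1-|\Phi(\lambda)|^2$. Because $F\perp\Phi H^2$,
$$F'(\lambda)=\Big\langle F,\ \big(1-\overline{\Phi(\lambda)}\Phi\big)\frac{z}{(1-\bar\lambda z)^2}\Big\rangle.$$
Also $\int|1-\overline{\Phi(\lambda)}\Phi|^2P_\lambda=w(\lambda)$. Cauchy–Schwarz yields
$$(1-|\lambda|^2)^2\|F'(\lambda)\|^2\le w(\lambda)\int\|F(\omega)\|^2P_\lambda(\omega).$$
Put $X=M^{-1}\sum_{\lambda\in\mathcal G_M}w(\lambda)\|F(\lambda)\|^2$. Using $\alpha r/(1-r^2)\le1/2$, Cauchy–Schwarz over the grid, and (11), we get $I\le\sqrt{X/2}$. Thus $X\ge1/(128\ell^2)=64\gamma$.

*Counting.* By (9), for $\lambda=r\omega$,
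$$w(\lambda)\le\sum_{a\in\mathcal Q}\big(1-|b_a(\lambda)|^2\big)\le(1-r^2)\sum_{a\in\mathcal Q}P_{ra}(\omega).$$
Now (10) gives $\sum_\lambda w(\lambda)\le2M(1-r^2)(n+1)\le4\ell(n+1)\le K$. Since $0\le w\le1$, the $K$ largest values of $\|F(\lambda)\|^2/M$ (all of them if $M<K$) sum to at least $X$. ∎

## Appendix B. Convergence Analysis

We have $k_*\lesssim\Lambda^3$ and $\beta_k\ge\varepsilon/4$ for $k\le k_*$. Every list built by the algorithm has length at most
$$\bar n=\Lambda k_*K+1\lesssim n\Lambda^5.$$
By (11), each search adds at most $2M_*$ to $\Gamma(\mathcal P)$. Even after appending $\mathcal Q$ and one more grid point, this quantity is at most
$$\Gamma:=8\Lambda k_*M_*\lesssim nL\Lambda^6.$$
We take $c_1$ large enough that $\Lambda$ exceeds $\ell$ and the absolute constants below. We also require that $e^\Lambda$ exceed each of the finitely many polynomials in $d,L,R^2/\varepsilon,\nu,1/\delta,\Lambda$ that occur.

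### B.1 Proof of Lemma 3

We use two facts about a real standard Gaussian vector $g$. First, $\operatorname{Var}(g^\top Qg)\le2\|Q\|^2$ for every complex matrix $Q$. Second, a polynomial $Z(g)$ of degree at most two satisfies $\|Z\|_{L^r}\le(r-1)\|Z\|_{L^2}$ for $r\ge2$ [17, Chapter 5]. Minkowski's inequality extends this to vector-valued $Z$. Taking $r=\Lambda$ and applying Markov's inequality gives
$$\mathbb P\big(\|Z\|^2>e^2\Lambda^2\,\mathbb E\|Z\|^2\big)\le e^{-\Lambda}. \tag{12}$$

*The good event.* In a window that begins at system state $\mathbf h$,
$$\mathbf r_\tau=(E*\mathbf u)_\tau+\boldsymbol\zeta_\tau+f_\tau,\qquad f_\tau=\mathbf C\mathbf A^\tau\mathbf h,$$
where the convolution uses only inputs from that window. By Cayley–Hamilton, $f=\sum_\tau f_\tau z^\tau$ lies in $\mathcal K(\mathcal Q)$. Windows begin at deterministic times, so (3) and Lemma 1 give
$$\mathbb E\|f\|^2\le R^2+\sum_jj\|G_j\|^2\lesssim(nL)^2R^2.$$
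Hence $\|f\|^2\le e^{2\Lambda}R^2$ except with probability $e^{-\Lambda}$.

Conditionally on the past, the error of each window output is a polynomial of degree at most two in fresh Gaussians, so (12) applies to it. There are at most $k_*(4M_*+\bar n)$ outputs. With probability at least $1-\delta/2$, all the bounds on $f$ hold, and every squared error is at most $e^2\Lambda^2$ times its conditional second moment.

It remains to bound these moments. Write $\beta=\beta_k$ and $\xi=e^{-5\Lambda}\beta$. Both kinds of window have $N/\Gamma\gtrsim\Lambda^6$, and $\|k_\lambda\|_\infty^2\le2M$ by (11). By Lemma 1, each of $E$, $f$, $k_\lambda E/\sqrt M$ and $k_\lambda f/\sqrt M$ has energy at most $\xi$ at lags $j\ge N$.

*Part (a).* Update (6) returns $W(\psi)=N^{-1}\sum_{\tau=N}^{2N-1}\mathbf r_\tau\mathbf x_\tau^*$. Its error has four parts.

- The noise contributes second moment at most $pm\sigma^2/N$.
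- The free response contributes second moment at most $m\xi$, by Cauchy–Schwarz.
- Since $\mathbb E[(E*\mathbf u)_\tau\mathbf x_\tau^*]=\sum_{j\le\tau}E_j\bar\psi_j$, the squared bias is at most $\xi$.
- The remaining part is a centered quadratic form in the inputs.

To bound the last part, let $T_a$ map the window's inputs to coordinate $a$ of $E*\mathbf u$ on the second half of the window. Let $U_\psi$ be the corresponding $N\times2N$ scalar convolution matrix of $\psi$. The variance, summed over matrix entries, is at most
$$\frac{2m}{N^2}\sum_{a=1}^p\operatorname{Tr}(T_aT_a^*U_\psi U_\psi^*). \tag{13}$$
This expression does not depend on which window of the epoch tested $\psi$.

Both kinds of family $\Psi$ satisfy $\sum_{\psi\in\Psi}|\psi|^2\le\Gamma$ on the circle. Parseval's identity gives $\sum_\psi U_\psi U_\psi^*\preceq\Gamma\mathbf I$. Also $\sum_a\|T_a\|^2\le N\|E\|^2$. Thus (13) sums over $\Psi$ to at most $4m\Gamma\beta/N$. On the good event,
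$$\sum_{\psi\in\Psi}\|W(\psi)-\langle E,\psi\rangle\|^2\lesssim\Lambda^2\Big(\frac{m\Gamma\beta+\bar npm\sigma^2}{N_k}+\bar nm\xi\Big)\lesssim\Lambda^{-4}\beta.$$
This proves (a), since $\gamma\gtrsim\Lambda^{-2}$.

*Part (b).* Write $\hat V(\lambda)=\|b+Tg\|^2$ with $T=[T_u\ T_\zeta]$. Here $g$ collects the inputs and standardized noises, and $b$ comes from $f$. Then $\|b\|^2\le\xi$, and with $V=V(\lambda)$,
$$V-\xi\le\|T_u\|^2\le V,\qquad \|T_u\|_{\rm op}^2\le\frac{2\|E\|_\infty^2}N\le\frac{4\Gamma\beta}N,$$
$$v:=\|T_\zeta\|^2\le\frac{p\sigma^2}M,\qquad \|T_\zeta\|_{\rm op}^2\le\frac{2\sigma^2}N.$$
The offset $v$ depends on $\lambda$ only through $|\lambda|=r_M$.

Expand the square. The cross term has $L^2$ norm at most $2\|b\|\|T\|_{\rm op}\le\xi+\|TT^*\|$. So the $L^2$ norm of $\hat V-v-V$ is at most
$$3\|TT^*\|+3\xi\le3\|T_u\|_{\rm op}\|T_u\|+3\|T_\zeta\|_{\rm op}\|T_\zeta\|+3\xi.$$
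On the good event, using $M\ge s$,
$$|\hat V-v-V|\lesssim\Lambda\Big(\sqrt{\frac{\Gamma\beta V}{N_k'}}+\sigma^2\sqrt{\frac p{sN_k'}}+\xi\Big)\lesssim\sqrt{\frac{V\beta}{n\Lambda^4}}+\frac\beta{n\Lambda^5}.$$
Since $\theta\gtrsim\beta/(n\Lambda^3)$, the right side is $O(\Lambda^{-1/2})(V+\theta)$. This proves (b). ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 3. At the start of epoch $k$, use (5) to write
$$E=G-\hat G_k=\Delta+\Theta F,\qquad \Delta=\Pi G-\hat G_k.$$
We prove by induction that
$$\|F\|^2\le\beta_k,\qquad \|\Delta\|^2\le\gamma\beta_k. \tag{14}$$
This holds for $k=0$. By orthogonality it implies $\|E\|^2\le2\beta_k$, which is both the claimed bound and the hypothesis of Lemma 3. Assume (14), and put $\beta=\beta_k$.

*Step 1: the coefficients.* After step 2 of Algorithm 2, the new $\Delta$ has coefficients $\langle E,\varphi_i\rangle-W(\varphi_i)$. Its squared norm is at most $\gamma\beta/2\le\gamma\beta_{k+1}$. It remains to treat $F$. Appending poles cannot increase $\|F\|$.

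*Step 2: heavy points are tested.* Call $\lambda\in\mathcal G_M$ *heavy* if $V(\lambda)\ge18\theta=\gamma\beta/K$. We claim that a search includes every heavy point among its candidates. Only searches that use energy windows need an argument.

Let $\lambda'\in\mathcal G_{M'}$ be an ancestor of $\lambda$, and write $r'=r_{M'}\le r=r_M$. Their arguments differ by at most $2\pi/M'$, and $1-r'\ge r'\ell/M'$. Hence $|\lambda-\lambda'|\le2(1-r')$, and on the circle
$$\frac{|\omega-\lambda'|}{1-r'}\le\frac{|\omega-\lambda|}{1-r}+2\le3\,\frac{|\omega-\lambda|}{1-r}.$$
Now
$$\frac{P_\lambda(\omega)}M=\frac{1+r}{M(1-r)}\cdot\frac{(1-r)^2}{|\omega-\lambda|^2},$$
and $M(1-r_M)$ increases with $M$. Therefore $P_{\lambda'}/M'\ge P_\lambda/(18M)$. Every ancestor of a heavy point thus has $V\ge\theta$.

By Lemma 3(b), such an ancestor has $\hat V-v\ge\theta/2$ whenever it is measured. Any measured point with $\hat V-v\ge\theta/2$ has $V\ge\theta/5$. By (11), the values of $V$ at one scale sum to at most $4\beta$. The number of these points is therefore at most
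$$20\beta/\theta=360K/\gamma\le s/2,$$
where we used $K/\gamma\lesssim n\Lambda^3$ and $s\ge n\Lambda^4$. So the ancestor is among the $s/2$ points whose children become candidates. Induction over the scales, starting from $\mathcal C_s=\mathcal G_s$, proves the claim.

*Step 3: a search contracts the remainder.* We may assume $\|F\|^2\ge\beta/2$, since otherwise $\|F\|^2\le\beta_{k+1}$ already. Put $c_\lambda=F(\lambda)/\sqrt M$. Lemma 2 supplies a set $\mathcal T$ with $\sum_{\mathcal T}\|c_\lambda\|^2\ge32\gamma\beta$. Since $\|F(\omega)\|=\|E(\omega)-\Delta(\omega)\|$ on the circle,
$$\|c_\lambda\|^2\le2V(\lambda)+\frac2M\int\|\Delta(\omega)\|^2P_\lambda(\omega).$$
By (11) and (14), the points of $\mathcal T$ that are not heavy contribute at most $2\gamma\beta+4\gamma\beta$. The heavy points contribute at least $25\gamma\beta$, and all of them are tested.

We have $\langle E,\Theta k_\lambda\rangle=\sqrt{1-r_M^2}\,F(\lambda)$ and $M(1-r_M^2)\ge1/2$. Lemma 3(a) therefore gives $\sum\|\hat c_\lambda-c_\lambda\|^2\le\gamma\beta$ over any set of at most $K$ candidates at one scale. The returned set $\mathcal S$ maximizes $\sum\|\hat c_\lambda\|^2$ among such sets, so
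$$\Big(\sum_{\lambda\in\mathcal S}\|c_\lambda\|^2\Big)^{1/2}\ge5\sqrt{\gamma\beta}-2\sqrt{\gamma\beta}=3\sqrt{\gamma\beta}.$$
Let $H$ be the projection of $F$ onto $\mathcal K(\mathcal S)$. It agrees with $F$ on $\mathcal S$, so (11) gives $\|H\|^2\ge9\gamma\beta/2$. The enlarged space is $\mathcal K(\mathcal P)\oplus\Theta\mathcal K(\mathcal S)$. The new remainder therefore has squared norm $\|F\|^2-\|H\|^2\le\beta_{k+1}$.

*Step 4: repetition replaces further searches.* Suppose this is the first epoch with $\beta\le\kappa_0/(4n)$. Let $\mathcal V$ be the complex span of $\mathsf T_zG,\dots,\mathsf T_z^nG$. It is invariant under $\mathsf T_z$ because $\mathsf T_z^{n+1}(qG)=0$. It is therefore invariant under $\mathsf T_\Theta=\sum_j\bar\Theta_j\mathsf T_z^j$.

The Gram matrix defining $\kappa$ is real, so the minimum is unchanged for complex $\alpha$. For $H=\sum_i\alpha_i\mathsf T_z^iG$,
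$$\|\mathsf T_\Theta H\|=\Big\|\sum_i\alpha_i\mathsf T_z^iF\Big\|\le\sqrt{n\beta}\,\|\alpha\|\le\tfrac12\sqrt\kappa\,\|\alpha\|\le\tfrac12\|H\|.$$
The new list has all-pass function $z\Theta^\Lambda$ and remainder $\mathsf T_\Theta^\Lambda\mathsf T_zG$. The squared norm of this remainder is at most $4^{-\Lambda}R^2\le\varepsilon/4$. This gives the first inequality of (14) in all later epochs and completes the induction.

*Step 5: samples.* There are $O(\Lambda^3)$ epochs, and $N_k\lesssim\Lambda^{12}(mnL+d\nu)$. Allowing $\ell+1$ SGD windows per epoch costs $O(\Lambda^{16}(mnL+d\nu))$ samples. Further windows occur only during searches, where $\sigma^2/\beta_k\le4\nu_0$.

If $\sigma^2/\beta_k\ge L$, the search uses at most $2M_*/s\lesssim dL/S$ further SGD windows. In this case $N_k\lesssim\Lambda^{12}d\nu_0$ and $L\le4\min\{L,\nu_0\}$.

Otherwise, the search uses at most $\ell$ energy windows. Since $pn^2/s\le d^2/S$,
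$$N_k'\lesssim\Lambda^{12}\big(n^2L+d^2\nu_0\min\{L,\nu_0\}/S\big).$$
Summing proves (7). If $S=dL$, then $s\ge M_*$ and no further windows are used.

*Step 6: storage and precision.* The filter states, coefficients, accumulators and candidate lists occupy $O(pm(s+\bar n))=\widetilde O(S)$ numbers. Updating them costs the same order of operations per sample. Poles are stored as integer indices.

Rescale so that $R=1$, and use saturating fixed-point arithmetic with $w$ bits on each side of the binary point. By Markov's inequality and a union bound, all inputs and outputs have norm at most $e^\Lambda$ except with probability $\delta/2$.

The sections (4) are unitary, so rounding errors in the filters accumulate at most additively. This includes errors from rounding their constants. The window outputs are sums of $e^{O(\Lambda)}$ products of boundedly many factors, each of size $e^{O(\Lambda)}$ under (14). They therefore differ from their exact values, for the stored $\mathcal P$ and $\hat G_k$, by at most $e^{O(\Lambda)}2^{-w}$.

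Taking $w$ to be a large multiple of $\Lambda$ makes this at most $e^{-10\Lambda}$. The slack in the final estimates of B.1 absorbs this error, as well as the rounding of scores and updated coefficients. The induction thus holds with $O(\Lambda)$ bits per number. ∎

### B.3 Proof of Theorem 2

Taking real parts does not increase the error, so $\|\tilde G-G\|^2\le\varepsilon$ on the event of Theorem 1. Define $\mathsf H\alpha=\sum_i\alpha_i\mathsf T_z^{n+1-i}\tilde G$. Then
$$\|\mathsf H\alpha\|\ge(\sqrt\kappa-\sqrt{n\varepsilon})\|\alpha\|\ge\tfrac12\sqrt\kappa\,\|\alpha\|.$$
The residual in (8) at $\alpha=\mathbf a$ equals $\mathsf T_z^{n+1}\big(q(\tilde G-G)\big)$, whose norm is at most $\|q\|_\infty\sqrt\varepsilon$. Its projection onto the range of $\mathsf H$ is $\mathsf H(\mathbf a-\hat{\mathbf a})$. This proves the bound on $\hat{\mathbf a}$.

Next, $\|\hat{\mathbf D}-\mathbf D\|^2\le\varepsilon$. By (2), together with $\|\tilde G\|\le2R$ and $\|\hat q-q\|_\infty\le\sqrt n\|\hat{\mathbf a}-\mathbf a\|$,
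$$\|\hat{\mathbf C}-\mathbf C\|\le\|\hat q(\tilde G-\hat{\mathbf D})-q(G-\mathbf D)\|\le\|q\|_\infty\sqrt\varepsilon+2R\sqrt n\,\|\hat{\mathbf a}-\mathbf a\|.$$
Add the squared bounds and use $\kappa\le R^2$ and $\|q\|_\infty\ge1$ to obtain $\Xi\varepsilon$. After projection onto the ball, the failure event contributes at most $4R_1^2\delta\le4\varepsilon$ to the expectation. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

The argument for $\hat{\mathbf a}$ in B.3 applies to any estimate of $G$. Since $\|q\|_\infty\le4$, an estimate with squared error at most $\mu/6400$ determines $a_1$ within $1/10$. It suffices to prove the first assertion, and we may assume $1\le t\le\bar\nu^2$.

*Step 1: the systems.* Let $M=\lfloor\min\{L,c_2\bar\nu/\log^2\bar\nu\}\rfloor$, where $c_2$ is a small absolute constant. For large $c'$ we have $M\ge12$. Put $r=1-1/M$ and $g^2=100\mu/M$. For the $M$ integers $k\in[M/2,3M/2)$, put $\vartheta_k=\pi k/(2M)$ and
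$$G^{(k)}(z)=g\sum_{j\ge1}r^{j-1}\sin(j\vartheta_k)z^j=\frac{gz\sin\vartheta_k}{1-2rz\cos\vartheta_k+r^2z^2}.$$
The spectral radius is $r\le1-1/L$, and $\|G^{(k)}\|^2\le g^2M=100\mu$.

For a unit vector $\alpha\in\mathbb R^2$, coefficient $j$ of $\alpha_1\mathsf T_zG^{(k)}+\alpha_2\mathsf T_z^2G^{(k)}$ is $gr^j\operatorname{Im}(we^{\mathrm i(j+1)\vartheta_k})$, where $w=\alpha_1+\alpha_2re^{\mathrm i\vartheta_k}$. We have
$$|w|^2\ge r^2(1-|\cos\vartheta_k|)\ge\tfrac15,\qquad \sin^2x+\sin^2(x+\vartheta_k)\ge1-|\cos\vartheta_k|\ge\tfrac14.$$
Pairing consecutive coefficients gives $\kappa\ge g^2r^2/(20(1-r^4))\ge\mu$.

Consecutive values of $a_1=-2r\cos\vartheta_k$ differ by at least $2/M$. Any fixed answer is therefore correct for at most $M/10+1\le M/5$ of the systems.

*Step 2: conditioning on the inputs.* Divide time into $J=\lceil t/M\rceil$ blocks of length $M$, padding the last with ignored samples. Given the inputs, the output blocks are independent. Under system $k$, block $i$ divided by $\sigma$ has law $\mathcal N(Y_i\mathbf e_k,\mathbf I_M)$, where
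$$Y_i=\frac g\sigma\operatorname{Im}\sum_{l=0}^ir^{lM}U_{i-l}\Omega_l,\qquad [U_i]_{\tau j}=u_{iM+\tau-j},\qquad [\Omega_l]_{jk}=r^{j-1}e^{\mathrm i(lM+j)\vartheta_k}.$$
Here $0\le i<J$, $0\le\tau<M$, $1\le j\le M$, and inputs at negative times are zero.

Each $\Omega_l$ is a diagonal contraction times a submatrix of the Fourier matrix of size $4M$. Thus $\|\Omega_l\|_{\rm op}\le2\sqrt M$. Each $U_i$ is a submatrix of a circulant matrix of size $2M-1$. The real and imaginary parts of that matrix's eigenvalues are centered Gaussians of variance at most $2M$. A union bound gives $\max_i\|U_i\|_{\rm op}\lesssim\sqrt{M\log\bar\nu}$ with probability at least $0.99$. On this event,
$$\max_i\|Y_i\|_{\rm op}\le\eta:=c_3\sqrt{M\log\bar\nu/\bar\nu}$$
for an absolute constant $c_3$. Put $h=4\sqrt{\log\bar\nu}$, and choose $c_2$ so that $\eta h\le1/16$. Fix such inputs and fix the algorithm's seed.

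*Step 3: reduction to one biased coordinate.* Draw $X_i\sim\mathcal N(\eta\mathbf e_k,\mathbf I_M)$, and add independent $\mathcal N(0,\mathbf I-Y_iY_i^\top/\eta^2)$ noise to $Y_iX_i/\eta$. This reproduces block $i$ by a rule that does not depend on $k$. We may therefore give the algorithm the vectors $X_i$, and restrict its storage only between blocks.

Let $f(x)=e^{\eta x-\eta^2/2}-1$. Let $\bar f$ be $f\mathbf 1_{\{|x|\le h\}}$ minus its mean under $\mathcal N(0,1)$. Then $|\bar f|\le4\eta h\le1/4$. The law with density $1+\bar f$ relative to $\mathcal N(0,1)$ differs from $\mathcal N(\eta,1)$ in total variation by at most
$$\mathbb E\big[|f|\mathbf 1_{\{|x|>h\}}\big]\le\sqrt{2(e^{\eta^2}-1)}\,e^{-h^2/4}\le\bar\nu^{-4}.$$
Use this law for coordinate $k$ of every $X_i$. The success probability changes by at most $J\bar\nu^{-4}\le0.01$. Let $\mathbb P_k$ be the resulting joint law of the states at the ends of the blocks. Let $\mathbb P_0$ be their law when every $X_i$ is standard Gaussian.

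*Step 4: information per block.* Condition on the earlier states, and let $Z$ be the state after block $i$. Its likelihood ratio under $\mathbb P_k$ relative to $\mathbb P_0$ is $1+\chi_k(Z)$, where
$$\chi_k(Z)=\mathbb E_0[\bar f(X_{i,k})\mid Z].$$
We have $\mathbb E_0\chi_k=0$ and $|\chi_k|\le1/4$. By Pinsker's inequality, the conditional divergence satisfies
$$\mathbb E_0[-\log(1+\chi_k)]\le\mathbb E_0\chi_k^2\le32\eta^2h^2\,I_0(X_{i,k};Z),$$
where $I_0$ is mutual information in the standard Gaussian case. In that case the coordinates of $X_i$ are independent, so $\sum_kI_0(X_{i,k};Z)\le I_0(X_i;Z)\le S$. The chain rule now gives
$$\frac1M\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{32\eta^2h^2SJ}M\lesssim\frac{SJ\log^2\bar\nu}{\bar\nu}. \tag{15}$$

Under $\mathbb P_0$, the success probability averaged over $k$ is at most $1/5$. The algorithm succeeds with probability at least $2/3$, and Steps 2 and 3 lose at most $0.02$. Hence, for some choice of the fixed inputs and seed, the average total variation distance between $\mathbb P_0$ and $\mathbb P_k$ is at least $0.4$.

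If $J=1$, that distance is at most $\sup|\bar f|/2\le1/8$, a contradiction. Thus $J\ge2$, which implies $J\le2t/M$. Pinsker's inequality and (15) yield $t\gtrsim\bar\nu M/(S\log^2\bar\nu)$. Substituting $M$ proves the theorem. ∎

### C.2 Proof of Proposition 1

The divergence of $t$ samples under $G$ from $t$ samples under the zero system is at most $\frac t{2\sigma^2}\sum_{j<t}\|G_j\|^2$.

Take $q=1$ and $\mathbf D=0$, so that $G$ ranges isometrically over $\mathbb R^d$. By a volume comparison, the ball of radius $30\sqrt\varepsilon$ contains $10^d$ points at mutual distance at least $3\sqrt\varepsilon$. Fano's inequality gives $450t/\nu+\log2\ge\frac23d\log10$. Hence $t\gtrsim d\nu$.

For the second bound, let $r=1-1/L$ and $F(z)=z(1-r)^n/(1-rz)^n$. The sequence $(F_{j+1})_{j\ge0}$ is a negative binomial distribution with mean at most $nL$. Markov's inequality and Cauchy–Schwarz give $\|F\|^2\ge1/(12nL)$. Also $F_j\le j^{n-1}L^{-n}$ for $j\ge1$.

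The estimator must distinguish the zero system from the one with $3\sqrt\varepsilon F/\|F\|$ in a single entry. For $\nu\ge1$, the divergence between them is at most $54nL(t/L)^{2n}$. By Pinsker's inequality it must be at least $2/9$. Therefore $t\gtrsim L^{1-1/(2n)}$. ∎
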